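# A Short Proof that Sign Stochastic Gradient Descent Learns $k$-Sparse Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse parity is a standard test of feature learning by gradient methods. Kou, Chen, Gu and Kakade (2024) showed that sign SGD on a two-layer network of width $2^{\Theta(k)}$ learns a $k$-sparse parity on $d$ bits from $\tilde O(d^{k-1})$ samples, which matches the statistical query lower bound. We give a short proof of their theorem, with the same algorithm and the same margin. One identity gives both the population gradient and the expected margin of a random neuron. The rest is two concentration bounds and a comparison with a scalar sequence. The proof needs no reference network, no counting of sign patterns, no truncation of gradients and no coupling with population gradient descent. It also shows that the margin holds at every point of the hypercube, for all $k\le d$.

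## 1 Introduction

In the $k$-sparse parity problem, a learner sees uniformly random strings of $d$ signs, each labelled by the product of $k$ unknown coordinates. The label is uncorrelated with every polynomial of degree below $k$, and statistical query (SQ) algorithms (Kearns, 1998) need $\Omega(d^k)$ queries when $k$ and the tolerance are fixed. The problem is therefore a common benchmark for neural network training (Daniely and Malach, 2020; Barak et al., 2022).

Kou et al. (2024) reached this bound, up to logarithmic factors, with a thresholded form of sign SGD. Their proof builds a network of $2^k$ neurons that computes the parity, shows that population sign gradient descent approaches a multiple of it, and then argues that the stochastic and population trajectories coincide. Each stage takes its own calculations. The last also has a gap, because the two trajectories can separate when a gradient is at the threshold (Remark B.1). This suggests the following question:

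> *Can the margin of sign SGD be read directly from its own trajectory?*

We show that it can. Each neuron approaches a vector determined by its own initialization. The margin at a fixed input is therefore close to a sum of $m$ independent random variables, each of mean $k!/2$.

### 1.1 Our Contributions

**Theorem 1.1 (Informal).** With width $O(4^k)$, batch size $\tilde O(d^{k-1})$ and $O(k+\log d)$ iterations, sign SGD produces with high probability a two-layer network that computes the parity with a positive margin on the whole hypercube.

This contains the main theorem of Kou et al. (2024); see Remark 4.4. Table 1 shows where the proof becomes simpler. Apart from textbook inequalities, the only outside result we use is the Marcinkiewicz–Zygmund moment inequality for independent sums.

| Step | Kou et al. (2024) | This paper |
|---|---|---|
| Value of the margin | Reference network and finite differences | The identity that already gives the gradient |
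| Initialization | Counts of $2^{k+1}$ classes, a binomial sum estimate, Stirling's formula | A Chernoff bound on the margin itself |
| Gradient error | Truncation, with three error terms | One moment and Markov's inequality |
| Trajectory | Population analysis, then a coupling by an induction with six hypotheses | Comparison with $2(1-\eta)^t-1$ |
| Test input | Concentration over $\mathbf x$ | A deterministic Lipschitz bound |

*Table 1: The ingredients of the two proofs.*

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. Logarithms are natural. The notation $\tilde O$ hides logarithmic factors, with $k$ fixed. Throughout, $q_t=(1-\eta)^t$, where $\eta$ is the step size.

## 2 Related Work

**XOR Problem.** For $k=2$, Ji and Telgarsky (2020) analysed SGD in the kernel regime. Glasgow (2024) showed that SGD on a ReLU network of polylogarithmic width succeeds with $\tilde O(d)$ samples.

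**$k$-parity Problem.** Barak et al. (2022) proved that SGD learns sparse parities with $d^{O(k)}$ samples and width independent of $d$. Edelman et al. (2023) traded width against sample size. Cornacchia et al. (2026) studied the different setting in which the samples come from a random walk.

The closest work is Kou et al. (2024), and we know of no other proof of their theorem. We take from them the algorithm, the formula for the population gradient and the division into *good* and *bad* neurons. The picture in which the feature coordinates of good neurons stay fixed while all other weights decay is also theirs. Table 2 compares the guarantees.

**Tools.** Proposition 4.1 is the classical polarization identity. Lin et al. (2017) use it to multiply $k$ numbers with $2^k$ neurons, and Morwani et al. (2024) study the related maximum-margin networks for parity. Treating a finite network as a random sample from an average of neurons is a familiar idea; see Barron (1993) and, for margins, Ji and Telgarsky (2020). We use the moment inequality in the form given by Rio (2009).

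| | Width | Dimension | Iterations | Test error |
|---|---|---|---|---|
| Kou et al. (2024) | $5^k\log(1/\delta)$ | $d\ge C\log^2(2m/\epsilon)$ | $\eta^{-1}k\log d$ | $\epsilon$ |
| This paper | $4^k\log(1/\delta)$ | $d\ge k$ | $\eta^{-1}(k+\log d)$ | $0$ |

*Table 2: Requirements for margin $0.25\,k!\,m$ with failure probability $\delta\le1/2$. Width and iterations are given up to absolute constants.*

## 3 Problem Setup

The setting is that of Kou et al. (2024).

**Definition 3.1 ($k$-parity).** Fix $A\subseteq[d]$ with $|A|=k\ge1$. An example is a pair $(\mathbf x,y)$, where $\mathbf x$ is uniform on $\{\pm1\}^d$ and $y=\prod_{j\in A}x_j$.

The algorithm treats all coordinates alike, so we take $A=[k]$. The coordinates in $[k]$ are *feature* coordinates, and the others are *noise* coordinates.

**Two-layer Neural Networks.** The network is
$$f(\mathbf W,\mathbf x)=\sum_{r=1}^m a_r\langle \mathbf w_r,\mathbf x\rangle^k .$$
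All $a_r$ and all initial weights $w^{(0)}_{r,j}$ are independent uniform signs. Only the $\mathbf w_r$ are trained.

**Algorithm.** Let $\operatorname{sign}_\rho(z)=\operatorname{sign}(z)\,\mathbf 1\{|z|\ge\rho\}$. At step $t$, the algorithm draws a fresh batch $S_t$ of $B$ independent examples. It takes a thresholded sign step on the loss $1-yf$, with weight decay $\lambda$:
$$w^{(t+1)}_{r,j}=(1-\lambda\eta)\,w^{(t)}_{r,j}+\eta\operatorname{sign}_\rho\!\big(k!\,\hat g^{(t)}_{r,j}\big),\qquad 
\hat g^{(t)}_{r,j}=\frac1B\sum_{(\mathbf x,y)\in S_t}\frac{a_r\,y\,x_j\,\langle \mathbf w^{(t)}_r,\mathbf x\rangle^{k-1}}{(k-1)!}. \tag{1}$$
Here $\hat g$ is the negative batch gradient divided by $k!$.

**Remark 3.2.** If $\lambda=1$ and $\eta\le1$, then (1) is a convex combination of the old weight and a number in $[-1,1]$. Hence $\mathbf w_r^{(t)}\in[-1,1]^d$ at all times, whatever the batches are.

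## 4 Main Results

We start with an identity that will be used twice: first with a random input, and then with a random initialization.

**Proposition 4.1.** Let $n\ge k$, let $\mathbf w\in\mathbb R^n$, and let $\mathbf z$ be uniform on $\{\pm1\}^n$. Then
$$\mathbb E\big[z_1\cdots z_k\,\langle\mathbf w,\mathbf z\rangle^k\big]=k!\,w_1\cdots w_k .$$

*Proof.* Expand the power. The monomial $z_1\cdots z_k\,z_{i_1}\cdots z_{i_k}$ has mean zero unless each of $1,\dots,k$ occurs among $i_1,\dots,i_k$. This leaves the $k!$ permutations of $[k]$, and each contributes $w_1\cdots w_k$. ∎

**Condition 4.2.** Let $\delta\in(0,1)$ and $C=4\cdot10^6$. We assume:

- The width satisfies $m\ge C\,4^k\log(2/\delta)$.
- The batch size satisfies $B\ge C\,2^k((k-1)!)^{-2}d^{k-1}\log^k(8mdT/\delta)$.
- The step size satisfies $0<\eta\le0.01$.
- The weight decay is $\lambda=1$, and the threshold is $\rho=0.1\,k!$.

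The width makes the margin concentrate, and the batch size makes the gradients concentrate. We have not optimized $C$.

**Theorem 4.3.** Suppose that Condition 4.2 holds and $T\ge\eta^{-1}(k+\log d+4)$. With probability at least $1-\delta$ over the initialization and the batches,
$$y\,f(\mathbf W^{(T)},\mathbf x)\ge0.25\,k!\,m\qquad\text{for every }\mathbf x\in\{\pm1\}^d,\text{ where } y=x_1\cdots x_k .$$

For constant $\eta$ and the smallest admissible $m$, $T$ and $B$, the number of samples is $BT=\tilde O(d^{k-1})$.

**Remark 4.4 (The original statement).** Kou et al. (2024) use the same $\lambda$ and $\rho$. For a sufficiently large constant $C'$, they assume $\eta\le1/C'$ and
$$m\ge C'5^k\log(1/\delta),\qquad d\ge C'\log^2(2m/\epsilon),$$
$$B\ge C'2^k((k-1)!)^{-2}d^{k-1}\log^{k-1}(16mdBT/\delta)\log^2(8mdT/\delta).$$
They run $T=\Theta(k\eta^{-1}\log d)$ steps, specifically $T\ge(k+1)\eta^{-1}\log d$. Their conclusion is that, with probability $1-\delta$, the margin is at least $0.25\,k!\,m$ on a $1-\epsilon$ fraction of inputs.

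For $\delta\le1/2$ and $C'\ge2C$, these hypotheses imply Condition 4.2 term by term. They also force $\log d\ge5$, so $(k+1)\log d\ge k+\log d+4$. Theorem 4.3 therefore gives their conclusion, on all inputs.

Any fixed number below $1$ can replace $1/2$ if $C'$ is enlarged. Some such bound on $\delta$ is implicit in their statement: as $\delta\to1$ their width condition allows $m=1$, and for $k=2$ the output of a single neuron never changes sign.

## 5 Overview of Proof Technique

The proof consists of three lemmas, about the initialization, the trajectory and the batches. They are proved in Appendices A, B and C, and none depends on another. We assume $k\ge2$ in all three. The easy case $k=1$ is treated at the end of Appendix C.

### 5.1 Warmup: The Limiting Weights

Call neuron $r$ *good* if $a_r=\prod_{j\le k}w^{(0)}_{r,j}$, and *bad* otherwise. Its limit will be
$$\bar{\mathbf w}_r=\begin{cases}(w^{(0)}_{r,1},\dots,w^{(0)}_{r,k},0,\dots,0)&\text{if $r$ is good},\\ \mathbf 0&\text{if $r$ is bad}.\end{cases}$$
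By Proposition 4.1, each limiting neuron contributes $k!/2$ to the margin on average. The contributions depend on only $k$ input bits, so a union bound covers the whole hypercube.

**Lemma 5.1.** Under Condition 4.2, with probability at least $1-\delta/2$,
$$\sum_{r=1}^m \frac{a_r\,y\,\langle\bar{\mathbf w}_r,\mathbf x\rangle^k}{k!}\ge\frac{3m}8\qquad\text{for every }\mathbf x\in\{\pm1\}^d .$$

### 5.2 Stochastic Sign Gradient Descent

Differentiating Proposition 4.1 in $w_j$ shows that the mean of $\hat g^{(t)}_{r,j}$, given the past, is
$$g^{(t)}_{r,j}=\begin{cases}a_r\prod_{i\in[k]\setminus\{j\}}w^{(t)}_{r,i}&\text{if } j\le k,\\ 0&\text{if } j>k.\end{cases} \tag{2}$$
All we need from the batches is that
$$\big|\hat g^{(t)}_{r,j}-g^{(t)}_{r,j}\big|\le0.001\qquad\text{for all }r\in[m],\ j\in[d],\ 0\le t<T. \tag{3}$$

The next lemma is deterministic, so the errors in (3) may be arbitrary.

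**Lemma 5.2.** Under Condition 4.2, if (3) holds and $q_T<1/2$, then $\|\mathbf w^{(T)}_r-\bar{\mathbf w}_r\|_\infty\le q_T$ for every $r$.

The only danger is that a feature coordinate of a bad neuron overshoots zero. Since each sign step has size at most $\eta$, this cannot happen while $q_t\ge1/2$. By the end of that period the gradient is below the threshold, and only weight decay acts afterwards.

**Lemma 5.3.** Under Condition 4.2, (3) holds with probability at least $1-\delta/2$.

Theorem 4.3 follows from the three lemmas and the mean value theorem, as shown in Appendix C.

## 6 Conclusion and Future Work

The guarantee of Kou et al. (2024) follows from two facts: every neuron approaches a limit fixed at initialization, and a random limiting neuron computes a multiple of the parity in expectation. The argument also gives zero test error and removes the restriction $k=O(\sqrt d)$. It would be interesting to find the smallest width at which this algorithm succeeds, and to obtain an equally short analysis for losses that couple the neurons.

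## Limitations

Like the original proof, ours relies on the activation $z^k$, the correlation loss, the $\pm1$ initialization and the standard basis. We treat the main theorem of Kou et al. (2024), in which the second layer is fixed. We do not revisit their extension to a slowly trained second layer.

## Appendix A. The Limiting Weights

*Proof of Lemma 5.1.* Fix $\mathbf x$, and let $Z_r=a_r\,y\,\langle\bar{\mathbf w}_r,\mathbf x\rangle^k/k!$. These variables are independent and identically distributed. With $z_j=w^{(0)}_{r,j}x_j$,
$$Z_r=\mathbf 1\{r\text{ is good}\}\cdot z_1\cdots z_k\,\frac{(z_1+\dots+z_k)^k}{k!}.$$
The $z_j$ are independent uniform signs. Since $a_r$ is an independent uniform sign, the indicator is a fair coin independent of them.

Put $\kappa=\cosh2\in(e,3.77)$. Proposition 4.1, the inequality $|u|^k/k!\le e^{|u|}$ and Lemma D.1 give
$$\mathbb EZ_r=\tfrac12,\qquad |Z_r|\le e^k\le\kappa^k,\qquad \mathbb EZ_r^2\le\tfrac12\,\mathbb Ee^{2|z_1+\dots+z_k|}\le\kappa^k .$$
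Take $\theta=\kappa^{-k}/16$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we have $\mathbb Ee^{-\theta Z_r}\le1-\theta/2+\theta/16\le e^{-7\theta/16}$. By Markov's inequality,
$$\mathbb P\Big(\sum_rZ_r<\frac{3m}8\Big)\le e^{3\theta m/8-7\theta m/16}=\exp\Big(-\frac{m}{256\,\kappa^k}\Big)\le\Big(\frac\delta2\Big)^{k+1}.$$
The last step uses the width condition and $(4/\kappa)^k\ge1.06^k\ge0.06(k+1)$. The sum depends on $\mathbf x$ only through $x_1,\dots,x_k$, so a union bound over $2^k$ cases finishes the proof. ∎

## Appendix B. The Trajectory

*Proof of Lemma 5.2.* Fix a neuron and drop the index $r$. The sign term in (1) equals $\operatorname{sign}_{0.1}(\hat g^{(t)}_j)$. For a noise coordinate it vanishes by (2) and (3), so $|w_j^{(T)}|=q_T$.

For $j\le k$, put
$$u^{(t)}_j=w^{(0)}_jw^{(t)}_j,\qquad P^{(t)}_j=\prod_{i\in[k]\setminus\{j\}}u^{(t)}_i,\qquad \chi=a\prod_{i\le k}w^{(0)}_i .$$
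Then $u_j^{(0)}=1$ and $w_j^{(0)}g_j^{(t)}=\chi P_j^{(t)}$. Since $\operatorname{sign}_{0.1}$ is odd, (1) and (3) give
$$u^{(t+1)}_j=(1-\eta)u^{(t)}_j+\chi\eta\,s^{(t)}_j,\qquad s^{(t)}_j=\operatorname{sign}_{0.1}\big(P^{(t)}_j+\xi^{(t)}_j\big),\qquad|\xi^{(t)}_j|\le0.001 .$$
In particular,
$$\text{(a) } s=1\text{ if }P\ge0.101;\qquad\text{(b) } s\ge0\text{ if }P\ge0;\qquad\text{(c) } s=0\text{ if }|P|<0.099 .$$

**Good neurons ($\chi=1$).** By (a), the point $u_1=\dots=u_k=1$ is fixed. Thus $w_j^{(T)}=w_j^{(0)}$ for $j\le k$.

**Bad neurons ($\chi=-1$).** The sequence $v_t=2q_t-1$ satisfies $v_0=1$ and $v_{t+1}=(1-\eta)v_t-\eta$. Since $s\le1$, we have $u_j^{(t)}\ge v_t$ for all $t\le T$.

Let $\beta=0.101^{1/(k-1)}\in[0.101,1)$. Let $t_1$ be the first time with $v_t<\beta$, and let $t_2$ be the last time with $v_t\ge0$. Since $\eta\le0.01$,
$$q_{t_1}\ge0.99\cdot\frac{1+\beta}2>0.54,\qquad \frac12\le q_{t_2}<\frac{0.5}{0.99}<0.51 .$$
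Hence $t_1<t_2<T$ and $q_{t_2}/q_{t_1}<0.95$.

1. *Up to $t_1$.* If $t<t_1$ and all $u^{(t)}_j$ equal $v_t$, then (a) applies, so all $u_j^{(t+1)}$ equal $v_{t+1}$. Therefore $u_j^{(t_1)}=v_{t_1}\le\min(\beta,q_{t_1})$.

2. *From $t_1$ to $t_2$.* All $u^{(t)}_j\ge v_t\ge0$, so (b) gives $u_j^{(t+1)}\le(1-\eta)u_j^{(t)}$. Therefore $0\le u_j^{(t_2)}\le\min(0.95\beta,q_{t_2})$.

3. *After $t_2$.* While all $u_j^{(t)}$ lie in $[0,0.95\beta]$, we have $0\le P_j^{(t)}\le0.95\cdot0.101<0.099$. By (c), each coordinate is then multiplied by $1-\eta$ and stays in that interval.

We conclude that $0\le u_j^{(T)}\le q_T$ for all $j\le k$. ∎

**Remark B.1 (Exact coupling can fail).** This remark is not used in the proof. The corollary in Section 5.2 of Kou et al. (2024) asserts that, with probability $1-\delta$, the stochastic and population sign gradients agree at every step.

Take $k=2$, and choose $\eta$ so that $q_n=0.55$ for some large integer $n$. Suppose the signs agree before time $n$. A bad neuron then has $P_1^{(n)}=v_n=0.1$, so the population rule gives $s_1^{(n)}=1$. Up to a fixed sign, the error $\xi_1^{(n)}$ is the batch average of $\sum_{i\ne2}w_i^{(n)}x_2x_i$. This is a nonzero linear combination of independent uniform signs, so it is symmetric and vanishes with probability at most $1/2$. It is therefore negative with probability at least $1/4$, however large $B$ is, and in that case $s_1^{(n)}\neq1$. Step 2 above allows for such disagreements.

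## Appendix C. Stochastic Sign GD

*Proof of Lemma 5.3.* Put
$$\Lambda=\log(8mdT/\delta),\qquad R=\sqrt{2\Lambda d},\qquad p=\frac{2\Lambda}{k-1}.$$
Since $\Lambda\ge\log m\ge k$, we have $2\le p\le2\Lambda$.

Fix $r,j,t$, and condition on the initialization and the batches before $S_t$. For a fresh example, let $U=\langle\mathbf w_r^{(t)},\mathbf x\rangle/R$ and $X=a_r\,y\,x_j\,U^{k-1}$. By Remark 3.2, Lemma D.1 applies to $\mathbf w_r^{(t)}$. Using it with $\theta=2\Lambda/R$, together with $|U|\le e^{|U|-1}$, we get
$$\mathbb E|X|^p=\mathbb E|U|^{2\Lambda}\le e^{-2\Lambda}\,\mathbb Ee^{2\Lambda|U|}\le2e^{-\Lambda}.$$

Let $\bar X$ be the average of $X$ over $S_t$. Lemma D.2 and $\|X-\mathbb EX\|_{L^p}\le2\|X\|_{L^p}$ give $\|\bar X-\mathbb EX\|_{L^p}\le2\sqrt{p/B}\,\|X\|_{L^p}$. By Markov's inequality,
$$\mathbb P\Big(|\bar X-\mathbb EX|>2\sqrt{p/B}\Big)\le\mathbb E|X|^p\le\frac{\delta}{4mdT}.$$
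Outside this event, the batch size condition gives
$$\big|\hat g^{(t)}_{r,j}-g^{(t)}_{r,j}\big|=\frac{R^{k-1}}{(k-1)!}\,|\bar X-\mathbb EX|\le\frac2{(k-1)!}\sqrt{\frac{(2\Lambda)^kd^{k-1}}B}\le\frac2{\sqrt C}=0.001 .$$
A union bound over the $mdT$ triples $(r,j,t)$ finishes the proof. ∎

*Proof of Theorem 4.3.* The choice of $T$ gives $d\,q_T\le d\,e^{-\eta T}\le e^{-k-4}$.

Let $k\ge2$. With probability at least $1-\delta$, the conclusions of Lemmas 5.1 and 5.3 both hold. By Lemma 5.2, for every $r$ and $\mathbf x$, the number $\langle\mathbf w_r^{(T)},\mathbf x\rangle$ is then within $e^{-k-4}$ of $\langle\bar{\mathbf w}_r,\mathbf x\rangle\in[-k,k]$. On $[-k-1,k+1]$, the derivative of $u^k/k!$ has absolute value $|u|^{k-1}/(k-1)!\le e^{k+1}$. So replacing $\bar{\mathbf w}_r$ by $\mathbf w^{(T)}_r$ changes each term in Lemma 5.1 by at most $e^{-3}<1/8$, and
$$\frac{y\,f(\mathbf W^{(T)},\mathbf x)}{k!}\ge\frac{3m}8-\frac m8=\frac m4 .$$

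Now let $k=1$. Then $\hat g^{(t)}_{r,1}=a_r$ exactly, so $a_rw_{r,1}^{(T)}\ge1-2q_T$. For $j>1$, $\hat g^{(t)}_{r,j}$ is an average of $B$ independent uniform signs. By Hoeffding's inequality, all these averages lie in $(-0.1,0.1)$, except with probability at most $2mdTe^{-B/200}\le\delta$. In that case $|w^{(T)}_{r,j}|=q_T$ for $j>1$, and $y\,f(\mathbf W^{(T)},\mathbf x)\ge m\,(1-(d+1)q_T)\ge m/4$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1.** Let $\mathbf w\in[-1,1]^n$, let $\theta\ge0$, and let $\mathbf z$ be uniform on $\{\pm1\}^n$. Then
$$\mathbb Ee^{\theta|\langle\mathbf w,\mathbf z\rangle|}\le2(\cosh\theta)^n\le2e^{n\theta^2/2}.$$

*Proof.* We have $e^{|u|}\le e^u+e^{-u}$ and $\mathbb Ee^{\pm\theta\langle\mathbf w,\mathbf z\rangle}=\prod_j\cosh(\theta w_j)$. Also $\cosh(\theta w_j)\le\cosh\theta\le e^{\theta^2/2}$. ∎

**Lemma D.2 (Marcinkiewicz–Zygmund inequality; Rio, 2009, Theorem 2.1).** Let $p\ge2$ be real, and let $X_1,\dots,X_n$ be independent random variables in $L^p$ with mean zero. Then
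$$\Big\|\sum_{i=1}^nX_i\Big\|_{L^p}^2\le(p-1)\sum_{i=1}^n\|X_i\|_{L^p}^2 .$$
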